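\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathds 1}
\newcommand{\MCD}{\mathrm{MCD}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Almost everywhere asymptotic normality of the minimum covariance determinant estimators in contaminated and tilted models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorem of Cator and Lopuha\"a for the minimum covariance determinant (MCD) estimators assumes that the MCD functional is unique and that a certain derivative exists and is non-singular. They verified this for unimodal elliptically contoured densities. We show that, in rich enough models, symmetry, unimodality and smoothness can all be dropped at the cost of a null set of parameters. Consider the MCD with coverage $\gamma$ at $(1-\eps)F+\eps G$, where $F$ is normal or Student and $G$ is an arbitrary distribution on $\R^k$. For almost every choice of $\eps$, $\gamma$ and the parameters of $F$ for which hyperplanes have mass less than $\gamma$, the functional is unique, the estimators are $\sqrt n$-asymptotically normal around it, and the bootstrap is consistent. If $G$ has a density, however irregular, the derivative exists and is non-singular almost everywhere. For $\eps<\min(\gamma,1-\gamma)$, the expected truncated error, averaged over a compact set of parameters, is at most $Cn^{-1/2}$ for every $n$, with $C$ independent of $G$. The almost everywhere results also hold for quadratic exponential tilts of any measure, as long as quadrics have probability less than $\gamma/2$, and for each fixed $\gamma$ when $F$ ranges over sufficiently rich normal mixtures.
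\end{abstract}

\section{Introduction}
The MCD estimators of Rousseeuw~\cite{R85} are the mean and covariance of the fraction $\gamma$ of a sample whose covariance determinant is smallest. They are a standard tool for outlier detection and a building block of many robust multivariate methods (see~\cite{HRV}). Since they are meant for data that are contaminated in an unknown way, one would like to know their distribution for such data.

Butler, Davies and Jhun~\cite{BDJ} proved uniqueness of the MCD functional and asymptotic normality of the location estimator at unimodal elliptically contoured densities. Croux and Haesbroeck~\cite{CH} computed the influence function of the covariance functional in that setting. Cator and Lopuha\"a~\cite{CL12}, motivated among other things by contaminated distributions, obtained the general expansion
\begin{equation}\label{eq:CL}
\wh\theta_n-\theta_0=-\Lambda'(\theta_0)^{-1}\frac1n\sum_{i=1}^n\big(\Psi(X_i,\theta_0)-\mathbb E\Psi(X_i,\theta_0)\big)+o_{\mathbb P}(n^{-1/2}),
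\end{equation}
in notation recalled below. It assumes that the functional $\theta_0$ is unique and that $\Lambda'(\theta_0)$ exists and is non-singular. In~\cite{CL10} they computed this derivative for densities that are continuous and positive near the boundary of the MCD ellipsoid. They proved non-singularity under reflection symmetry in every coordinate and further conditions on boundary moments, and verified these in the elliptical case. A contaminated distribution need have none of these properties. Even uniqueness is delicate for estimators of this type (see~\cite{TT} for S-functionals).

In this paper we prove that the central limit theorem holds almost everywhere in every sufficiently rich family of distributions. The main example is the gross-error model $(1-\eps)F+\eps G$ with a normal or Student core $F$. For \emph{every} $G$, including discrete and singular ones, and almost every value of $\eps$, $\gamma$ and the parameters of $F$, the functional is unique and the estimators are asymptotically normal around it. The only restriction is that hyperplanes have mass less than $\gamma$, without which the minimal determinant is zero. When $G$ has a density, the hypotheses of~\eqref{eq:CL} hold almost everywhere. We also obtain bounds for finite samples. Averaged over compact sets of parameters, the truncated bias caused by a further perturbation of size $\delta$ is $O(\delta)$ and the truncated estimation error is $O(n^{-1/2})$. The constants do not depend on $G$ as long as $\eps$ stays below the breakdown point $\min(\gamma,1-\gamma)$. The dimension $k$ is fixed throughout. Our results do not decide whether one particular distribution is exceptional, and exceptional distributions exist for arbitrarily small $\eps$.

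Generic regularity is a familiar theme in optimization. For smooth problems it follows from Sard's theorem~\cite{SR}. Cox~\cite{Cox} proves almost sure uniqueness of minimizers by differentiating the objective in a random parameter, and our condition (C3) is a quantitative condition of the same kind. Suggala and Netrapalli~\cite{SN} show that adding a random linear term makes a non-convex minimizer stable on average, which is the closest precursor of our averaged bounds. These results do not apply directly here. A change of distribution does not perturb the MCD objective linearly, and the objective need not be differentiable in either argument. The missing smoothness is supplied by an exchange argument: optimality itself limits how mass can accumulate near the boundary of the MCD ellipsoid. We use this fact in the manner of the contact set argument of Alexandrov, Bakelman and Pucci (see~\cite{CC}).

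Section~\ref{sec:def} defines the estimators and a notion of regularity that implies asymptotic normality and needs no density. Section~\ref{sec:main} contains the general theorems. In Section~\ref{sec:models} we apply them to three models, one of which has $\gamma$ fixed, and show that they cannot be strengthened in some natural ways. The proofs are collected in an appendix.

\section{Definition and preliminaries}\label{sec:def}
Let $0<\gamma<1$ and let $X_1,\ldots,X_n$ be a sample from a distribution $P$ on $\R^k$ with
\begin{equation}\label{eq:hyp}
P(H)<\gamma\quad\text{for every hyperplane }H.
\end{equation}
An MCD estimator $\wh\vartheta_n=(\wh\mu_n,\wh\Sigma_n)$ consists of the mean and covariance of the empirical distribution of a subsample that minimizes the covariance determinant among subsamples of size at least $\lceil n\gamma\rceil$. If there are several, any measurable choice may be used.

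The corresponding functional depends on $(P,\gamma)$ only through the measure $Q=P/\gamma$. We write $Qg=\int g\,dQ$. A \emph{trimming function} is a measurable $\phi:\R^k\to[0,1]$ for which $\phi Q$ is a probability measure with finite second moments. The set $\MCD(Q)$ consists of the pairs $\vartheta=(\mu,\Sigma)$ of mean and covariance of those $\phi Q$ that minimize $\det\Sigma$. This agrees with~\cite{CL12}, since a function with $Q\phi>1$ can be rescaled.

Let $P_n$ be the empirical measure and $Q_n=nP_n/\lceil n\gamma\rceil$. Then $\wh\vartheta_n\in\MCD(Q_n)$. Indeed, $(\det\Sigma)^{1/k}$ is concave on the polytope of weights in $[0,1]^n$ with sum $\lceil n\gamma\rceil$, so it is minimized at a vertex, and a larger subsample corresponds to a point of this polytope.

For $\theta=(\mu,\Gamma,\rho)$, with $\Gamma$ positive definite symmetric, put $z=\Gamma^{-1}(x-\mu)$ and
\[
\Psi(x,\theta)=\ind_{\{\|z\|\le\rho\}}\big(z,\ zz'-I,\ 1\big)-(0,0,\gamma),\qquad \Lambda(\theta)=P\Psi(\cdot,\theta).
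\]
In~\eqref{eq:CL}, $\theta_0=(\mu_0,\Sigma_0^{1/2},\rho_0)$, where $\rho_0$ is the smallest radius for which the ellipsoid determined by the functional $(\mu_0,\Sigma_0)$ has probability at least $\gamma$, and $\wh\theta_n$ is the sample version. By Theorem~5.1 in~\cite{CL12}, expansion~\eqref{eq:CL} holds if $P$ has a density, the functional is unique, every larger radius gives probability greater than $\gamma$, and $\Lambda$ has a non-singular derivative at $\theta_0$.

It is convenient to use the natural parameters of the normal family. Let $T(x)=(x,xx')$, regarded as a vector in $\R^N$ with $N=k(k+3)/2$ and the trace inner product on symmetric matrices, and let $\overline T=(1,T)$. A \emph{quadratic} is a function $p=v\cdot\overline T$, with norm $\|p\|=\|v\|$ and positive part $p^+$. A \emph{quadric} is the zero set of a nonzero quadratic. The natural parameter of $(\mu,\Sigma)$ is $a=(\Sigma^{-1}\mu,-\frac12\Sigma^{-1})$, and it ranges over an open convex set $\mathcal A\subset\R^N$. With $\psi(a)=\frac12(\mu'\Sigma^{-1}\mu+\log\det\Sigma)$,
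\[
a\cdot T(x)-\psi(a)=-\tfrac12\big((x-\mu)'\Sigma^{-1}(x-\mu)+\log\det\Sigma\big),\qquad\nabla\psi(a)=(\mu,\Sigma+\mu\mu'),
\]
and $\nabla^2\psi$ is positive definite.

A \emph{cut} with direction $a\in\mathcal A$ and threshold $t$ is a function $\ind_{\{a\cdot T>t\}}+\lambda\ind_{\{a\cdot T=t\}}$ with $0\le\lambda\le1$. It is the indicator of an ellipsoid, with a constant weight on the boundary. Cuts with the same direction are pointwise ordered. For $0<s<Q(\R^k)$ there is a cut $\phi$ with direction $a$ and mass $Q\phi=s$, and it is unique $Q$-almost everywhere. Its smallest possible threshold and its moments are
\[
t_Q(a,s)=\min\{t:Q(a\cdot T>t)\le s\},\qquad M(a,s)=Q(\phi T).
\]
The map $M(\cdot,1)$ is the concentration step of~\cite{RVD}. Every trimming function satisfies $Q(\phi\,a\cdot T)\le t+Q(a\cdot T-t)^+$, with equality for a cut with direction $a$ and threshold $t$. Hence
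\begin{equation}\label{eq:V}
V_Q(a):=a\cdot M(a,1)-\psi(a)=\max_\phi Q(\phi\,a\cdot T)-\psi(a)=\min_t\big\{t+Q(a\cdot T-t)^+\big\}-\psi(a).
\end{equation}
These are the usual dual formulas for a trimmed mean (see~\cite{KM,RU}).

Let $B_R=\{x:\|x\|\le R\}$. For $L>1$, let $\mathcal M_L$ be the class of measures with
\[
Q(\R^k)\le L,\qquad Q(B_L)\ge1+1/L,\qquad Q(|p|\le\|p\|/L)\le1-1/L\quad\text{for all affine }p\ne0.
\]
Under~\eqref{eq:hyp}, $Q\in\mathcal M_L$ for large $L$ (Lemma~\ref{lem:slab}). We put $\kappa=1/(4L)$.

\begin{lemma}\label{lem:apriori}
There are a compact convex set $K\subset\mathcal A$ and numbers $t^*$, $R$ and $C$, depending only on $k$ and $L$, such that $\{a\cdot T\ge-t^*\}\subset B_R$ for all $a\in K$, and the following holds for all $Q\in\mathcal M_{2L}$.
\begin{itemize}
\item[(i)] $V_Q$ attains its maximum. Its maximizers lie in the interior of $K$ and are exactly the natural parameters of the elements of $\MCD(Q)$. At a maximizer $a_0$, every $\phi$ attaining the maximum in~\eqref{eq:V} satisfies $Q(\phi T)=\nabla\psi(a_0)$.
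\item[(ii)] A cut with direction in $K$ and $|Q\phi-1|\le\kappa$ has its threshold in $[-t^*,t^*]$.
\item[(iii)] $|t_Q(a,s)-t_Q(\wt a,s)|\le C\|a-\wt a\|$ for $a,\wt a\in K$ and $|s-1|\le\kappa$.
\end{itemize}
\end{lemma}

We call $(P,\gamma)$, or $Q$, \emph{regular} if~\eqref{eq:hyp} holds, $V_Q$ has a unique maximizer $a_0$, the map $M$ is differentiable at $(a_0,1)$, and the matrix
\[
D=\nabla^2\psi(a_0)-\partial_aM(a_0,1)
\]
is non-singular. This allows an atom on the boundary of the MCD ellipsoid, which is excluded in the central limit theorem of~\cite{CL12}.

\begin{theorem}\label{th:clt}
Let $(P,\gamma)$ be regular, with MCD functional $\vartheta_0$. Let $\phi_0$ be the cut with direction $a_0$ and $Q\phi_0=1$, let $b=\partial_sM(a_0,1)$, and let $\wh a_n$ be the natural parameter of $\wh\vartheta_n$. Then
\[
\wh a_n-a_0=\gamma^{-1}D^{-1}(P_n-P)\big(\phi_0(T-b)\big)+o_{\mathbb P}(n^{-1/2}).
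\]
Consequently $\sqrt n(\wh\vartheta_n-\vartheta_0)$ has a centered normal limit, which is non-degenerate unless the restriction of $P$ to $\{\phi_0=1\}$ is carried by a quadric. If $\wh\vartheta_n^*$ is computed from a nonparametric bootstrap sample, the conditional law of $\sqrt n(\wh\vartheta_n^*-\wh\vartheta_n)$ converges weakly to the same limit, in probability.
\end{theorem}

\section{Uniqueness and non-singularity almost everywhere}\label{sec:main}
Consider a family $Q_\beta=P_\beta/\gamma_\beta$ indexed by an open set $\Omega\subset\R^d$. We impose three conditions, with constants $L$ and $L_1$, and with $K$ and $R$ taken from Lemma~\ref{lem:apriori}.
\begin{itemize}
\item[(C1)] $Q_\beta\in\mathcal M_L$ for all $\beta\in\Omega$.
\item[(C2)] $Q_\beta=w_1(\cdot,\beta)\nu_1+w_2(\cdot,\beta)\nu_2$, where $\nu_1$ is an arbitrary Borel measure and $\nu_2$ is Lebesgue measure or zero. On $B_R\times\Omega$ the functions $w_i$ are of class $C^2$, satisfy $w_i\ge1/L_1$, and are bounded by $L_1$ together with their first and second derivatives.
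\end{itemize}
Let $\dot Q_\beta=\sum_i\nabla_\beta w_i(\cdot,\beta)\nu_i$, which is an $\R^d$-valued measure on $B_R$. Call a cut $\phi$ with direction $a$ and threshold $t$ \emph{admissible} at $\beta$ if $a\in K$ and $|Q_\beta\phi-1|\le\kappa$. We then also call the quadratic $q=a\cdot T-t$ admissible.
\begin{itemize}
\item[(C3)] For all $\beta\in\Omega$, all $\phi$, $q$, $\wt q$ admissible at $\beta$, and all quadratics $p$,
\[
\|\dot Q_\beta(\phi p)\|\ge\|p\|/L_1,\qquad\|\dot Q_\beta(q^+-\wt q^{\,+})\|\ge\|q-\wt q\|/L_1.
\]
\end{itemize}
Condition (C2) concerns only the way in which the members of the family differ from each other. Condition (C3) says that the family varies in enough directions. Neither refers to the MCD functional.

\begin{theorem}\label{th:ae}
Suppose that (C1)--(C3) hold.
\begin{itemize}
\item[(i)] $Q_\beta$ is regular for Lebesgue almost every $\beta\in\Omega$.
\item[(ii)] If the $P_\beta$ have densities, then for almost every $\beta$ the derivative $\Lambda'(\theta_0)$ at $P_\beta$ exists and is non-singular, and expansion~\eqref{eq:CL} holds.
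\end{itemize}
\end{theorem}

The next theorem is a quantitative version. Let $\mathcal C$ be the class of sets $\{p\ge0,\ \wt p\ge0\}$, where $p$ and $\wt p$ are quadratics, and let $\|Q-\wt Q\|_{\mathcal C}=\sup_{A\in\mathcal C}|Q(A)-\wt Q(A)|$. This distance is at most the total variation distance. Define the truncated maximal bias
\[
\bias(\beta,\delta)=1\wedge\sup\big\{\|\wt\vartheta-\vartheta\|:\ \vartheta\in\MCD(Q_\beta),\ \wt\vartheta\in\MCD(\wt Q),\ \|\wt Q-Q_\beta\|_{\mathcal C}\le\delta\big\}.
\]
At regular points, $\vartheta(\beta)$ and $D_\beta$ denote the functional and the matrix $D$. Integrals of functions not known to be measurable are upper integrals.

\begin{theorem}\label{th:avg}
Suppose that (C1)--(C3) hold and let $\Omega_0\subset\Omega$ be compact. There is a constant $C$, depending only on $k$, $L$, $L_1$, $\Omega_0$ and $\Omega$, such that
\begin{itemize}
\item[(i)] $\int_{\Omega_0}\|D_\beta^{-1}\|\,d\beta\le C$;
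\item[(ii)] $\int_{\Omega_0}\bias(\beta,\delta)\,d\beta\le C\delta$ for all $\delta>0$;
\item[(iii)] for all $n\ge1$ and $0\le\ell\le n$, if $\wh\vartheta_n$ is computed with coverage $\gamma_\beta$ from a sample from $P_\beta$ in which at most $\ell$ points have been replaced arbitrarily, then
\[
\int_{\Omega_0}\mathbb E_\beta\big[1\wedge\|\wh\vartheta_n-\vartheta(\beta)\|\big]\,d\beta\le C\Big(\frac1{\sqrt n}+\frac\ell n\Big).
\]
\end{itemize}
\end{theorem}

By (i), near-singularity is rare as well: $\|D_\beta^{-1}\|$ exceeds $y$ only on a subset of $\Omega_0$ of measure at most $C/y$.

\section{Contaminated and tilted distributions}\label{sec:models}
We begin with the gross-error model. Let $F_{\xi,\Xi}$ be the normal distribution, or the multivariate Student distribution with fixed degrees of freedom, with location $\xi$ and positive definite scatter matrix $\Xi$.

\begin{theorem}\label{th:gross}
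Let $G$ be any probability measure on $\R^k$ and let $P_\beta=(1-\eps)F_{\xi,\Xi}+\eps G$. Let $\beta=(\xi,\Xi,\eps,\gamma)$ range over the open set where $0<\eps<1$ and $\eps\sup_HG(H)<\gamma<1$, the supremum being over hyperplanes. Then the conclusions of Theorem~\ref{th:ae} hold, and the bounds of Theorem~\ref{th:avg} hold on every compact subset $\Omega_0$. If $\eps<\min(\gamma,1-\gamma)$ on $\Omega_0$, the constant in these bounds does not depend on $G$.
\end{theorem}

This covers point mass contamination, and it covers finite normal mixtures by letting $G$ consist of all components but one. Since $\eps$ may be close to one, it also shows that any distribution satisfying~\eqref{eq:hyp} becomes regular almost surely after adding an arbitrarily small random normal component and perturbing $\gamma$ at random.

The second model has no smooth component, and its members may be purely discrete or singular.

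\begin{theorem}\label{th:tilt}
Let $\nu\ne0$ be any Borel measure on $\R^k$ and let $P_\alpha=e^{\alpha\cdot T}\nu/Z(\alpha)$, with $\alpha$ in the interior of the set where $Z(\alpha)=\nu e^{\alpha\cdot T}$ is finite. Let $\beta=(\alpha,\gamma)$, with $0<\gamma<1$, range over the open set where every quadric has $P_\alpha$-probability less than $\gamma/2$. Then the conclusions of Theorem~\ref{th:ae} hold, and the bounds of Theorem~\ref{th:avg} hold on every compact subset.
\end{theorem}

The condition on quadrics is automatic if $\nu$ has a density. So far $\gamma$ has been one of the varying parameters. It can be held fixed, for instance at $1/2$, if the core is allowed more freedom.

\begin{theorem}\label{th:fixed}
Fix $\gamma,\eps\in(0,1)$ and a probability measure $G$ with $\eps\sup_HG(H)<\gamma$. Let $x_0,x_1,\ldots$ be a dense sequence in an open ball of $\R^k$, and let
\[
P_\beta=(1-\eps)\sum_{j=0}^d\beta_jN(x_j,I)+\eps G,\qquad\beta_1,\ldots,\beta_d>0,\quad\beta_0=1-\sum_{j=1}^d\beta_j>0.
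\]
There is a $d_0$ such that for $d\ge d_0$ the conclusions of Theorem~\ref{th:ae} hold, and the bounds of Theorem~\ref{th:avg} hold on every compact subset of the open simplex. If $\eps<\min(\gamma,1-\gamma)$, neither $d_0$ nor the constant in these bounds depends on $G$.
\end{theorem}

The ball may be arbitrarily small, so the core may be arbitrarily close to a normal distribution. Finally, we show that the exceptional set cannot be removed, that the averaged bias bound fails in $L^m$ for every $m>1$, and that Theorem~\ref{th:tilt} needs more than~\eqref{eq:hyp}.

\begin{prop}\label{prop:sharp}
Let $0<\eps<\min(\gamma,1-\gamma)$.
\begin{itemize}
\item[(i)] If $G$ is uniform on a suitable sphere, the MCD functional at $(1-\eps)N(0,I)+\eps G$ is not unique. This remains so under small changes of $\eps$ and $\gamma$.
\item[(ii)] For $k=1$ and this $G$, in the model of Theorem~\ref{th:gross} with normal core, there are a compact set $\Omega_0$ and, for each $m\ge1$, a constant $c>0$ such that $\int_{\Omega_0}\bias(\beta,\delta)^m\,d\beta\ge c\delta$ for all small $\delta$.
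\item[(iii)] There is a measure $\nu$ on $\R$ whose tilts satisfy~\eqref{eq:hyp} and have two MCD functionals for all $(\alpha,\gamma)$ in a non-empty open set.
\end{itemize}
\end{prop}

\section{Appendix}
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proofs for Section~\ref{sec:def}}
\begin{lemma}\label{lem:slab}
Let $\nu$ be a finite measure and $\mathcal P$ a linear space of quadratics, and suppose that $\nu(p=0)<y$ for all nonzero $p\in\mathcal P$. Then, for all large $L$, $\nu(|p|\le\|p\|/L)\le y-1/L$ for all nonzero $p\in\mathcal P$.
\end{lemma}
\begin{proof}
Otherwise there are $L_j\to\infty$ and $p_j\to p$ of norm one with $\nu(|p_j|\le1/L_j)>y-1/L_j$. Since $\limsup_j\ind_{\{|p_j|\le1/L_j\}}\le\ind_{\{p=0\}}$, the reverse Fatou lemma gives $\nu(p=0)\ge y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
For a trimming function $\phi$ and an affine $p$ we have $Q(\phi p^2)\ge(2L)^{-3}\|p\|^2$. Thus $\phi Q$ has a non-singular covariance matrix. Moreover, if $\Sigma$ has eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$, then
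\[
-2V_Q(a)\ge\sum_{i=1}^k\Big(\log\lambda_i+\frac{1+(e_i'\mu)^2}{(2L)^3\lambda_i}\Big).
\]
At $(\mu,\Sigma)=(0,I)$ the left side is at most $4L^2$. The right side tends to infinity as $a$ leaves the compact subsets of $\mathcal A$. Also $V_Q$ is continuous, because $V_Q+\psi$ is convex. So the maximum is attained, and only in the interior of a compact convex set $K$ determined by $k$ and $L$.

For fixed $\phi$, the function $a\cdot Q(\phi T)-\psi(a)$ is maximal exactly when $\nabla\psi(a)=Q(\phi T)$. Its maximum is $-\frac12(k+\log\det\Sigma)$, where $\Sigma$ is the covariance of $\phi Q$. Maximizing over $a$ and $\phi$ in both orders proves (i).

Choose $t^*$ such that, for all $a\in K$, $a\cdot T>-t^*$ on $B_{2L}$ and $a\cdot T<t^*$ on $\R^k$. Then choose $R$. A cut with threshold outside $[-t^*,t^*]$ has mass zero or at least $1+2\kappa$, which proves (ii).

For (iii), let $t=t_Q(a,s)$ and $\wt t=t+\|a-\wt a\|\max_{B_R}\|T\|$. The set $\{\wt a\cdot T>\wt t\}$ lies in $B_R$, and therefore in $\{a\cdot T>t\}$. Hence $t_Q(\wt a,s)\le\wt t$, and we may interchange $a$ and $\wt a$.
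\end{proof}

By~\eqref{eq:V}, $M(a,1)$ is a subgradient of the convex function $V_Q+\psi$. Therefore
\begin{equation}\label{eq:line}
V_Q(a+z)-V_Q(a)=\int_0^1\big(M(a+yz,1)-\nabla\psi(a+yz)\big)\cdot z\,dy.
\end{equation}
If $a_0$ is a maximizer and $M$ is differentiable at $(a_0,1)$, this gives
\begin{equation}\label{eq:quad}
V_Q(a_0+z)=V_Q(a_0)-\tfrac12z\cdot Dz+o(\|z\|^2).
\end{equation}
Applying~\eqref{eq:line} to the sides of triangles shrinking to $a_0$ shows that the field $z\mapsto Dz$ has zero circulation around every triangle. So $D$ is symmetric, and it is positive semidefinite by~\eqref{eq:quad}.

In the next two lemmas the constants depend only on $k$ and $L$.

\begin{lemma}\label{lem:pert}
Let $Q\in\mathcal M_L$ and $\|\wt Q-Q\|_{\mathcal C}\le\delta\le\kappa$. Then $\wt Q\in\mathcal M_{2L}$, and any maximizers $a_0$ of $V_Q$ and $\wt a$ of $V_{\wt Q}$ satisfy $V_Q(a_0)-V_Q(\wt a)\le C\delta\|\wt a-a_0\|$.
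\end{lemma}
\begin{proof}
The sets in the definition of $\mathcal M_L$ belong to $\mathcal C$, which gives the first claim. Let $\phi$ and $\wt\phi$ be cuts with direction $a\in K$ and $Q\phi=\wt Q\wt\phi=1$. Both vanish outside $B_R$. They are ordered, so $Q|\phi-\wt\phi|=|(\wt Q-Q)\wt\phi|\le\delta$. Integrating over the level sets of each coordinate of $T$ gives $\|(\wt Q-Q)(\wt\phi T)\|\le C\delta$. Here sets defined by strict inequalities are handled as monotone limits. Hence $\|\wt Q(\wt\phi T)-Q(\phi T)\|\le C\delta$, and by~\eqref{eq:line} the function $V_{\wt Q}-V_Q$ is $C\delta$-Lipschitz on $K$. Now use $V_{\wt Q}(\wt a)\ge V_{\wt Q}(a_0)$.
\end{proof}

The following lemma is the exchange argument.

\begin{lemma}\label{lem:exch}
Let $Q\in\mathcal M_L$ and let $a_0$ maximize $V_Q$. Let $\phi_0$ and $\phi$ be cuts of mass one with directions $a_0$ and $a\in K$. Then, for every Lipschitz function $g$ on $B_R$,
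\[
|Q((\phi-\phi_0)g)|\le C\,\mathrm{Lip}(g)\,\|a-a_0\|.
\]
Furthermore, $Q|\phi-\phi_0|\to0$ as $a\to a_0$.
\end{lemma}
\begin{proof}
The measures $\sigma_+=(\phi-\phi_0)^+Q$ and $\sigma_-=(\phi_0-\phi)^+Q$ have the same mass $m\le1$, and we may assume $m>0$. For a Borel set $A\subset\R^k\times\R^k$, let $\sigma_+^A\le\sigma_+$ and $\sigma_-^A\le\sigma_-$ be the marginals of $m^{-1}\ind_A(\sigma_+\otimes\sigma_-)$. Then $\phi_0Q+\sigma_+^A-\sigma_-^A$ is given by a trimming function. Its moment vector is $\nabla\psi(a_0)+\Delta$, where
\[
\Delta=\frac1m\iint_A\big(T(x)-T(y)\big)\,\sigma_+(dx)\sigma_-(dy),\qquad\|\Delta\|\le C.
\]
If $t$ is the threshold of $\phi$, then $a\cdot T(x)\ge t\ge a\cdot T(y)$ for almost all $(x,y)$ in this integral. So $a\cdot\Delta\ge0$. For a small $\lambda>0$ depending only on $k$ and $L$, formula~\eqref{eq:V} and Taylor's formula give
\begin{align*}
V_Q(a_0)\ge V_Q(a_0+\lambda\Delta)&\ge(a_0+\lambda\Delta)\cdot(\nabla\psi(a_0)+\Delta)-\psi(a_0+\lambda\Delta)\\
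&\ge V_Q(a_0)+a_0\cdot\Delta+\tfrac12\lambda\|\Delta\|^2.
\end{align*}
Thus $\frac12\lambda\|\Delta\|^2\le(a-a_0)\cdot\Delta$, and $\|\Delta\|\le C\|a-a_0\|$. Take $A=\{x_i>y_i\}$ and $A=\{x_i<y_i\}$, consider the $i$-th coordinate of $\Delta$, and sum over $i\le k$. This yields
\begin{equation}\label{eq:exch}
\frac1m\iint\|x-y\|\,\sigma_+(dx)\sigma_-(dy)\le C\|a-a_0\|.
\end{equation}
The first claim follows, because $Q((\phi-\phi_0)g)=m^{-1}\iint(g(x)-g(y))\,\sigma_+(dx)\sigma_-(dy)$. Since $\sigma_+$ and $\sigma_-$ are mutually singular, their product does not charge the diagonal. So~\eqref{eq:exch} gives, for every $\eta>0$,
\[
m^2\le(Q\otimes Q)(0<\|x-y\|\le\eta)+C\|a-a_0\|/\eta.
\]
Letting $a\to a_0$ and then $\eta\to0$ proves the second claim.
\end{proof}

We use the following facts from~\cite{VW} (Sections~2.6, 2.10 and~2.14, and Theorem~3.6.1). The class $\mathcal C$ is a Vapnik--Chervonenkis class, so $\mathbb E\|P_n-P\|_{\mathcal C}^2\le C/n$ with $C$ depending only on $k$. The coordinates of $\phi\overline T\ind_{B_R}$, with $\phi$ a cut, form a bounded Donsker class. On a Donsker class, the empirical process and its bootstrap version are asymptotically equicontinuous in $L^2(P)$.

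\begin{proof}[Proof of Theorem~\ref{th:clt}]
Choose $L$ with $Q\in\mathcal M_L$ and put $\Delta_n=Q_n-Q$. This measure differs from $\gamma^{-1}(P_n-P)$ by $O(1/n)$ in total variation. By uniqueness and~\eqref{eq:quad}, $V_Q(a_0)-V_Q(a)\ge c\|a-a_0\|^2$ on $K$, with $c$ depending on $Q$. Lemma~\ref{lem:pert} therefore gives $\wh a_n-a_0=O_{\mathbb P}(n^{-1/2})$.

Let $\phi_a$ be a cut with direction $a$ and $Q_n\phi_a=1$. The following estimates are uniform for $\sqrt n(a-a_0)$ in a bounded set. We have $Q\phi_a=1-\Delta_n\phi_a=1+O_{\mathbb P}(n^{-1/2})$. Lemma~\ref{lem:exch} and the ordering of cuts then give $Q|\phi_a-\phi_0|=o_{\mathbb P}(1)$. Put $Z_n=\Delta_n(\phi_0(T-b))$. Differentiability of $M$ and equicontinuity yield
\begin{align*}
Q_n(\phi_aT)-\nabla\psi(a)&=M(a,1-\Delta_n\phi_a)+\Delta_n(\phi_aT)-\nabla\psi(a)\\
&=Z_n-D(a-a_0)+o_{\mathbb P}(n^{-1/2}).
\end{align*}
By~\eqref{eq:line}, $V_{Q_n}(a_0+z)-V_{Q_n}(a_0)=Z_n\cdot z-\frac12z\cdot Dz+o_{\mathbb P}(1/n)$, uniformly for bounded $\sqrt nz$. Comparing the values at $z=\wh a_n-a_0$ and $z=D^{-1}Z_n$ proves the expansion.

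The normal limit follows by the delta method. If it is degenerate, then $\phi_0\,v\cdot(T-b)$ is $P$-almost surely constant for some $v\ne0$, so the restriction of $P$ to $\{\phi_0=1\}$ is carried by a quadric. Finally, the proof applies unchanged with the bootstrap measure $P_n^*$ in place of $P_n$. Subtracting the two expansions reduces the last claim to the bootstrap of the mean of a bounded random vector.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}
Here constants depend only on the quantities listed in Theorem~\ref{th:avg}. By a covering argument it suffices to prove both theorems on a ball $U$ with center $\beta_*\in\Omega_0$ and a small fixed radius $r_0$. Let $2U$ and $3U$ be the concentric balls with radii $2r_0$ and $3r_0$, and put $Q_*=Q_{\beta_*}$. We take $r_0$ so small that $3U\subset\Omega$ and
\begin{equation}\label{eq:compare}
(1-\kappa/4)Q_\beta\le Q_*\le(1+\kappa/4)Q_\beta\quad\text{on }B_R,\text{ for }\beta\in3U.
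\end{equation}
One further restriction on $r_0$ appears in the proof of Lemma~\ref{lem:spread}.

Write $V_\beta$, $t_\beta$ and $t_*$ for $V_{Q_\beta}$, $t_{Q_\beta}$ and $t_{Q_*}$. Let $W=K\times[1-\kappa,1+\kappa]$. For $u=(a,s)\in W$, let $\phi_u$ be the cut with direction $a$ and $Q_*\phi_u=s$. The function $V_\beta(a)$ is bounded and jointly continuous on $3U\times K$, by~\eqref{eq:V} and Lemma~\ref{lem:apriori}(ii). Its lexicographically smallest maximizer $a(\beta)$ is therefore a Borel function. Let $s(\beta)$ be the $Q_*$-mass of the cut with direction $a(\beta)$ and $Q_\beta$-mass one, and put $u(\beta)=(a(\beta),s(\beta))$. This point lies in the interior of $W$. Thresholds and boundary weights of cuts are Borel functions of $(\beta,a,s)$, so $u(\beta)$ is Borel as well. By Lemma~\ref{lem:apriori}(i),
\begin{equation}\label{eq:fix}
Q_\beta(\phi_{u(\beta)}\overline T)=\big(1,\nabla\psi(a(\beta))\big).
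\end{equation}
Let $\|g\|_{BL}$ be the sum of the supremum norm and the Lipschitz constant of $g$ on $B_R$.

\begin{lemma}\label{lem:lip}
For $\beta\in3U$, $u\in W$ and $i=1,2$,
\[
|\nu_i((\phi_u-\phi_{u(\beta)})g)|\le C\|g\|_{BL}\|u-u(\beta)\|.
\]
\end{lemma}
\begin{proof}
Write $u=(a,s)$, $u(\beta)=(a_0,s_0)$ and $\phi_0=\phi_{u(\beta)}$. Let $\phi$ be the cut with direction $a$ and $Q_\beta\phi=1$. We first show that
\begin{equation}\label{eq:lip}
|\nu_i((\phi-\phi_0)g)|\le C\|g\|_{BL}\|a-a_0\|.
\end{equation}
Put $q_0=a_0\cdot T-t_\beta(a_0,1)=\frac12\big(\rho^2-(x-\mu_0)'\Sigma_0^{-1}(x-\mu_0)\big)$, where $(\mu_0,\Sigma_0)$ corresponds to $a_0$. Since $\phi_0Q_\beta$ has mean $\mu_0$ and covariance $\Sigma_0$, we have $k\le\rho^2\le C$. By Lemma~\ref{lem:apriori}(iii), $\phi$ and $\phi_0$ differ only on the shell $\{|q_0|\le C\|a-a_0\|\}$, whose volume is at most $C\|a-a_0\|$. This proves~\eqref{eq:lip} for $i=2$. The case $i=1$ follows from Lemma~\ref{lem:exch} and the identity $\nu_1=w_1^{-1}(Q_\beta-w_2\nu_2)$.

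Taking $g=w_i(\cdot,\beta_*)$ in~\eqref{eq:lip} gives $|Q_*\phi-s_0|\le C\|a-a_0\|$. The cuts $\phi_u$ and $\phi$ are ordered, so $Q_*|\phi_u-\phi|=|s-Q_*\phi|\le C\|u-u(\beta)\|$. Since $\nu_i\le L_1Q_*$ on $B_R$, the lemma follows.
\end{proof}

The next lemma shows that the solutions cannot concentrate on a small set of ellipsoids.

\begin{lemma}\label{lem:spread}
For every Borel function $f\ge0$ on $W$, $\int_{3U}f(u(\beta))\,d\beta\le C\int_Wf(u)\,du$.
\end{lemma}
\begin{proof}
Define $J_\beta:\R^d\to\R^{N+1}$ by $J_\beta z=(z\cdot\dot Q_\beta)(\phi_{u(\beta)}\overline T)$. Subtracting~\eqref{eq:fix} at $\beta$ from~\eqref{eq:fix} at $\wt\beta$ gives
\[
(Q_{\wt\beta}-Q_\beta)(\phi_{u(\beta)}\overline T)=\big(0,\nabla\psi(a(\wt\beta))-\nabla\psi(a(\beta))\big)-Q_{\wt\beta}\big((\phi_{u(\wt\beta)}-\phi_{u(\beta)})\overline T\big).
\]
By (C2) and Lemma~\ref{lem:lip},
\begin{equation}\label{eq:J}
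\|J_\beta(\wt\beta-\beta)\|\le C\|u(\wt\beta)-u(\beta)\|+C\|\wt\beta-\beta\|^2.
\end{equation}
The first inequality in (C3) says that $J_\beta J_\beta'\ge L_1^{-2}I$. By the Cauchy--Binet formula, some minor of $J_\beta$ of order $N+1$ is at least $c$ in absolute value. Since $\|J_\beta\|\le C$, it follows that $\|J_\beta z\|\ge c\|z\|$ on the corresponding coordinate subspace $E$ of dimension $N+1$. Partition $3U$ into finitely many Borel sets $U_E$ according to this subspace.

None of these constants depends on $r_0$. For small $r_0$, inequality~\eqref{eq:J} thus gives $\|\wt\beta-\beta\|\le C\|u(\wt\beta)-u(\beta)\|$ whenever $\beta,\wt\beta\in U_E$ and $\wt\beta-\beta\in E$. Let $A\subset W$ be Borel. Every slice of $\{\beta\in U_E:u(\beta)\in A\}$ parallel to $E$ is then a $C$-Lipschitz image of a subset of $A$. Its $(N+1)$-dimensional measure is at most $C\,\mathrm{vol}(A)$. Fubini's theorem proves the lemma for $f=\ind_A$, and hence for all $f$.
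\end{proof}

We now estimate the modulus that appears in Lemma~\ref{lem:pert}. Put $v(\beta)=\max V_\beta$ and
\[
\omega(\beta,\delta)=\sup\big\{\|a-a(\beta)\|:\ a\in K,\ v(\beta)-V_\beta(a)\le\delta\|a-a(\beta)\|\big\}.
\]

\begin{lemma}\label{lem:mod}
For every $\delta>0$ there is a Borel function $\omega_\delta\ge\omega(\cdot,\delta)$ on $U$ with $\int_U\omega_\delta\,d\beta\le C\delta$.
\end{lemma}
\begin{proof}
We show that a distant competitor forces a large second difference of $v$, and that second differences are small on average. Since $K$ is bounded, we may assume that $\delta$ is small. Put $h=8L_1\delta$. By (C2) there is an $\eta=Ch$ such that
\[
(1-\eta)Q_{\beta+z}\le Q_\beta\le(1+\eta)Q_{\beta+z}\quad\text{on }B_R,\text{ for }\beta\in2U\text{ and }\|z\|=h.
\]
We assume $h\le r_0$ and $\eta\le\kappa/6$. For $a\in K$ let
\[
I_\beta(a)=[t_\beta(a,1+\eta),\ t_\beta(a,1-\eta)].
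\]
By the definition of the thresholds, $t_{\beta+z}(a,1)\in I_\beta(a)$. Every $t\in I_\beta(a)$ is the threshold of a cut whose $Q_\beta$-mass is within $\eta$ of one. Let $\tau(\beta)$ be the length of $I_\beta(a(\beta))$.

\emph{Step 1: $\tau$ is small on average.} By~\eqref{eq:compare} and the ordering of cuts, the endpoints of $I_\beta(a(\beta))$ are thresholds of cuts whose $Q_*$-mass is within $2\eta$ of $s(\beta)$. Hence $\tau(\beta)\le t_*(a,s-3\eta)-t_*(a,s+3\eta)$ at $(a,s)=u(\beta)$. For fixed $a$, the integral of this nonnegative difference over $|s-1|\le\kappa/4$ telescopes and is at most $12\eta t^*$. Lemma~\ref{lem:spread} gives
\begin{equation}\label{eq:tau}
\int_{2U}\tau(\beta)\,d\beta\le Ch.
\end{equation}

\emph{Step 2: lower bounds for $v$.} Fix $\beta\in2U$, and write $a_0=a(\beta)$ and $\tau=\tau(\beta)$. Put $\pi(a,t)=\dot Q_\beta(a\cdot T-t)^+$ and $\pi_0=\pi(a_0,t_\beta(a_0,1))$. Let $a\in K$ and $r=\|a-a_0\|$. By (C3) and Lemma~\ref{lem:apriori}(iii),
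\begin{equation}\label{eq:annulus}
r/L_1\le\|\pi(a,t)-\pi_0\|\le C(r+\tau)\qquad\text{for }t\in I_\beta(a).
\end{equation}
For $\|z\|=h$, evaluate the last expression in~\eqref{eq:V} for $Q_{\beta+z}$ at its minimizer $t_{\beta+z}(a,1)$ and expand in $z$. This gives
\begin{equation}\label{eq:lower}
v(\beta+z)\ge V_{\beta+z}(a)\ge V_\beta(a)+\min_{t\in I_\beta(a)}z\cdot\pi(a,t)-Ch^2.
\end{equation}
In particular, taking $a=a_0$ and using~\eqref{eq:annulus},
\begin{equation}\label{eq:lower0}
v(\beta+z)\ge v(\beta)+z\cdot\pi_0-Ch(\tau+h).
\end{equation}

\emph{Step 3: a distant competitor.} Suppose that $v(\beta)-V_\beta(a)\le\delta r$ and $r\ge C_1(\tau+h)$, where $C_1$ is a large constant. Let $\phi$ be the cut with direction $a$ and $Q_\beta\phi=1$. For $t\in I_\beta(a)$ we have $(a\cdot T-t)^+=(a\cdot T-t)\phi^t$ for a cut $\phi^t$ with $Q_\beta|\phi^t-\phi|\le\eta$. So $\pi(a,t)-\pi_0$ is within $Ch$ of
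\[
y(t)=\dot Q_\beta\big((a\cdot T-t)\phi\big)-\pi_0,
\]
which is an affine function of $t$. By~\eqref{eq:annulus}, if $C_1$ is large, the segment $y(I_\beta(a))$ lies in the region $r/(2L_1)\le\|y\|\le C_2r$, with $C_2$ independent of $C_1$. The unit vector $e_*$ pointing to the point of the segment nearest to the origin satisfies $e_*\cdot y\ge r/(2L_1)$ on the whole segment.

Fix a finite $(6L_1C_2)^{-1}$-net $\mathcal N$ of the unit sphere of $\R^d$. Some $e\in\mathcal N$ satisfies $e\cdot y\ge r/(3L_1)$ on the segment. If $C_1$ is large, it follows that $e\cdot(\pi(a,t)-\pi_0)\ge r/(4L_1)$ for all $t\in I_\beta(a)$. Since $h=8L_1\delta$, inequality~\eqref{eq:lower} yields
\begin{equation}\label{eq:gain}
v(\beta+he)\ge v(\beta)+he\cdot\pi_0+\delta r-Ch^2.
\end{equation}

\emph{Step 4: integration.} For $e\in\mathcal N$ and a large constant $C_3$, put
\[
Y_e(\beta)=v(\beta+he)+v(\beta-he)-2v(\beta)+C_3h(\tau(\beta)+h).
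\]
By~\eqref{eq:lower0}, every $Y_e$ is nonnegative on $2U$. In the situation of Step~3, adding~\eqref{eq:gain} and~\eqref{eq:lower0} with $z=-he$ gives $Y_e(\beta)\ge\delta r$ for some $e$. Therefore
\[
\omega(\beta,\delta)\le\omega_\delta(\beta):=C_1(\tau(\beta)+h)+\delta^{-1}\sum_{e\in\mathcal N}Y_e(\beta).
\]
Fix a smooth function $\chi$ with $\ind_U\le\chi\le\ind_{2U}$. Moving the second difference from $v$ to $\chi$ and using~\eqref{eq:tau}, we get
\[
\int_UY_e\le\int\chi Y_e\le\int_{3U}v(\beta)\big(\chi(\beta+he)+\chi(\beta-he)-2\chi(\beta)\big)\,d\beta+Ch^2\le Ch^2.
\]
Together with~\eqref{eq:tau}, this proves the lemma.
\end{proof}

We shall use Stepanov's theorem (\cite{Fed}, 3.1.9): a function $f$ on an open subset of a Euclidean space is differentiable at almost every point $u$ at which $\limsup_{\wt u\to u}\|f(\wt u)-f(u)\|/\|\wt u-u\|$ is finite.

\begin{proof}[Proof of Theorem~\ref{th:ae}(i)]
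By Lemma~\ref{lem:mod} and Fatou's lemma, the function $\omega_*=\liminf_{j\to\infty}j\omega_{1/j}$ satisfies $\int_U\omega_*\le C$. If $V_\beta$ has a second maximizer, then $\omega(\beta,\delta)$ is bounded away from zero and $\omega_*(\beta)=\infty$. So the maximizer is unique for almost every $\beta$.

Next put $f_\beta(u)=Q_\beta(\phi_u\overline T)$. By Lemma~\ref{lem:lip}, each $f_{\wt\beta}$ satisfies Stepanov's condition at every point $u(\beta)$. Hence there is a Borel null set $W_0\subset W$ such that all $f_{\wt\beta}$ with rational $\wt\beta\in3U$ are differentiable at $u(\beta)$ whenever $u(\beta)\notin W_0$. By Lemma~\ref{lem:spread}, this is the case for almost every $\beta$. Fix such a $\beta$ and write $u(\beta)=u_0=(a_0,s_0)$. Condition (C2) gives $\|w_i(\cdot,\beta)-w_i(\cdot,\wt\beta)\|_{BL}\le C\|\beta-\wt\beta\|$. So by Lemma~\ref{lem:lip},
\[
\|(f_\beta-f_{\wt\beta})(u)-(f_\beta-f_{\wt\beta})(u_0)\|\le C\|\beta-\wt\beta\|\,\|u-u_0\|.
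\]
As rational $\wt\beta\to\beta$, the derivatives $f'_{\wt\beta}(u_0)$ therefore converge, and their limit is the derivative of $f_\beta$ at $u_0$.

The first coordinate of $f_\beta$ is $m(a,s)=Q_\beta\phi_{(a,s)}$. By~\eqref{eq:compare}, its difference quotients in $s$ lie in $[\frac12,2]$. Its inverse in $s$, denoted by $s(a,m)$, is thus defined near $(a_0,1)$ and satisfies $s(a,m)-s_0=O(\|a-a_0\|+|m-1|)$. Substituting this in the first-order expansion of $m$ shows that the inverse is differentiable at $(a_0,1)$. Since $(m,M(a,m))=f_\beta(a,s(a,m))$, the map $M$ belonging to $Q_\beta$ is differentiable at $(a_0,1)$.

Finally, let $\lambda\ge0$ be the smallest eigenvalue of $D_\beta$, with unit eigenvector $e$, and let $y>0$ satisfy $\lambda y<2$. By~\eqref{eq:quad}, the point $a=a_0+y\delta e$ satisfies $v(\beta)-V_\beta(a)\le\delta\|a-a_0\|$ for all small $\delta$. Hence $\omega_*(\beta)\ge y$. It follows that, for almost every $\beta$, $D_\beta$ is non-singular and
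\begin{equation}\label{eq:Dinv}
\|D_\beta^{-1}\|\le\omega_*(\beta)/2.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ae}(ii)]
Now $S(a,t)=Q_*(a\cdot T>t)$ is absolutely continuous in $t$, and $S(a,t_*(a,s))=s$. Fix $a$. The monotone function $t_*(a,\cdot)$ is differentiable at almost every $s$. The function $S(a,\cdot)$ maps its own set of non-differentiability to a null set, so it is differentiable at $t_*(a,s)$ for almost every $s$. The chain rule then gives $\partial_st_*<0$ for almost every $s$. By Fubini's theorem, Lemma~\ref{lem:apriori}(iii) and Stepanov's theorem, $t_*$ is differentiable with $\partial_st_*<0$ almost everywhere in $W$. By Lemma~\ref{lem:spread} this holds at $u(\beta)=(a_0,s_0)$ for almost every $\beta$. Fix such a $\beta$, outside the null set of the preceding proof, and put $t_0=t_*(a_0,s_0)$.

For $(a,t)$ at a small distance $r>0$ from $(a_0,t_0)$, let $\bar s$ solve $t=t_0+\partial_at_*\cdot(a-a_0)+\partial_st_*\,(\bar s-s_0)$. For any $\eta>0$ and small $r$ we have $t_*(a,\bar s+\eta r)<t<t_*(a,\bar s-\eta r)$, so that $|S(a,t)-\bar s|\le\eta r$. Hence $S$ is differentiable at $(a_0,t_0)$, with $\partial_tS<0$. In particular, $t_0$ corresponds to the radius $\rho_0$, and every larger radius gives probability greater than $\gamma_\beta$.

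The ellipsoid of $\theta=(\mu,\Gamma,\rho)$ is $\{a\cdot T\ge t\}$, where $a$ is the natural parameter of $(\mu,\Gamma^2)$ and $t=\frac12(\mu'\Gamma^{-2}\mu-\rho^2)$. Let $s$ and $m$ be its masses under $Q_*$ and $Q_\beta$. We have shown that each of the maps $\theta\mapsto(a,t)\mapsto(a,s)\mapsto(a,m)$ has an invertible derivative at the point corresponding to $\theta_0$. Write $(z,zz'-I,1)=A(\theta)\overline T(x)$, where the matrix $A(\theta)$ is smooth and invertible. Taking expectations under $N(\mu,\Gamma^2)$ gives $A(\theta)(1,\nabla\psi(a))=(0,0,1)$. Therefore
\[
\Lambda(\theta)=\gamma_\beta A(\theta)\big(m-1,\ M(a,m)-\nabla\psi(a)\big).
\]
The last factor vanishes at $(a_0,1)$. Its derivative there is $(\dot a,\dot m)\mapsto(\dot m,\,b\dot m-D_\beta\dot a)$, which is invertible. So $\Lambda'(\theta_0)$ exists and is non-singular, and~\eqref{eq:CL} follows from Theorem~5.1 in~\cite{CL12}.
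\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:avg}]
Part (i) follows from~\eqref{eq:Dinv}. For $\delta\le\kappa$, Lemma~\ref{lem:pert} gives $\bias(\beta,\delta)\le C\omega(\beta,C\delta)$, because $\vartheta$ is a Lipschitz function of $a\in K$. So (ii) follows from Lemma~\ref{lem:mod}. For $\delta>\kappa$ it follows from $\bias\le1$.

For (iii), put $\delta=n^{-1/2}+\ell/n$. Let $P_n$ refer to the original sample and $Q_n$ to the modified one. Since $\gamma_\beta\ge1/L$,
\[
\|Q_n-Q_\beta\|_{\mathcal C}\le Y:=C\big(\|P_n-P_\beta\|_{\mathcal C}+(\ell+1)/n\big),\qquad\mathbb E_\beta Y^2\le C\delta^2.
\]
Split according to the smallest $j\ge0$ with $Y\le2^j\delta$. By Chebyshev's inequality, the expectation in (iii) is at most $C\sum_{j\ge0}4^{-j}\bias(\beta,2^j\delta)$. Integrate and apply (ii).
\end{proof}

\subsection{Proofs for Section~\ref{sec:models}}
\begin{lemma}\label{lem:rich}
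Assume (C1) and fix $\beta$. Suppose that a measure $\lambda$ and a number $c_0>0$ satisfy
\begin{equation}\label{eq:spreadout}
\lambda\big(q\ge c_0,\ |p|\ge c_0\|p\|\big)\ge c_0\quad\text{for all admissible $q$ and all quadratics $p$.}
\end{equation}
Then, with $c$ depending only on $k$, $L$ and $c_0$, all admissible $\phi$, $q$, $\wt q$ and all quadratics $p$ satisfy
\begin{equation}\label{eq:mono}
\lambda(\phi p^2)\ge c\|p\|^2,\qquad\lambda\big((q^+-\wt q^{\,+})(q-\wt q)\big)\ge c\|q-\wt q\|^2.
\end{equation}
Lebesgue measure satisfies~\eqref{eq:spreadout} with $c_0$ depending only on $k$ and $L$.
\end{lemma}
\begin{proof}
The first inequality holds because a cut equals one where its quadratic is positive. For the second, put $p=q-\wt q$ and note that $\|p\|\le C$. The integrand is nonnegative, and on $\{q>0\}$ it is at least $|p|\min(q,|p|)$. Now apply~\eqref{eq:spreadout}.

For admissible $q$, the ellipsoid $\{q\ge0\}$ has $Q_\beta$-mass at least $1-\kappa>1-1/L$. By (C1) it is not contained in a slab of width $2/L$. Since its direction lies in $K$, we get $\max q\ge c$. Hence, after decreasing $c$, the set $\{q\ge c\}\subset B_R$ contains a ball of radius $c$. By Lemma~\ref{lem:slab}, the volume of $\{x\in B_R:|p(x)|<c_0\|p\|\}$ tends to zero with $c_0$, uniformly in $p$. This proves the last claim.
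\end{proof}

We use the lemma as follows. Suppose that for every quadratic $p$ there is a $z\in\R^d$ with
\begin{equation}\label{eq:span}
z\cdot\dot Q_\beta=p\lambda\quad\text{and}\quad\|z\|\le C\|p\|,
\end{equation}
where $\lambda$ satisfies~\eqref{eq:spreadout}. Then~\eqref{eq:mono} and the Cauchy--Schwarz inequality give (C3) at $\beta$. In each model it suffices to check (C1)--(C3) in a neighborhood of each parameter value.

\begin{proof}[Proof of Theorem~\ref{th:gross}]
At a given parameter value, $Q_\beta\in\mathcal M_L$ for some $L$. If $\eps<\min(\gamma,1-\gamma)$, then $L$ can be chosen independently of $G$. This follows from Lemma~\ref{lem:slab} and
\[
\frac{1-\eps}\gamma F_{\xi,\Xi}(A)\le Q_\beta(A)\le\frac{F_{\xi,\Xi}(A)+\eps}\gamma,
\]
since $(1-\eps)/\gamma>1>\eps/\gamma$. The map $\beta\mapsto Q_\beta$ is continuous in total variation, uniformly in $G$. So (C1) holds in a neighborhood after doubling $L$.

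Condition (C2) holds with $\nu_1=G$, $w_1=\eps/\gamma$, and $w_2$ equal to $(1-\eps)/\gamma$ times the density of $F_{\xi,\Xi}$. In the normal case $w_2=\exp(-p_\beta)$ for a quadratic $p_\beta$. In the Student case $w_2=p_\beta^{-m}$ for a positive quadratic $p_\beta$ and a fixed $m>0$. In both cases $\beta\mapsto(w_1,p_\beta)$ is a diffeomorphism onto an open subset of $\R^{N+2}$. Vary $p_\beta$ in the direction $-p$ while keeping $w_1$ fixed. This gives~\eqref{eq:span}, where $\lambda$ has density $w_2$ or $mw_2/p_\beta$. This density is bounded below on $B_R$, so (C3) follows from Lemma~\ref{lem:rich}. The constant $L_1$ depends on $G$ only through $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tilt}]
By Lemma~\ref{lem:slab} and continuity in total variation, every parameter value has a neighborhood on which, for some $L$, condition (C1) holds and
\begin{equation}\label{eq:half}
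Q_\beta(|p|\le\|p\|/L)\le\tfrac12-1/L\quad\text{for all quadratics }p\ne0.
\end{equation}
This also shows that the parameter set is open. We have $Q_\beta=\exp(p_\beta)\nu$ with $p_\beta=\alpha\cdot T-\log(\gamma Z(\alpha))$, and $\beta\mapsto p_\beta$ is a diffeomorphism onto an open subset of $\R^{N+1}$. So (C2) holds with $\nu_2=0$, and~\eqref{eq:span} holds with $\lambda=Q_\beta$. For admissible $q$ we have $Q_\beta(q\ge0)\ge1-\kappa$. Applying~\eqref{eq:half} to both $q$ and $p$ gives
\[
Q_\beta\big(q>\|q\|/L,\ |p|>\|p\|/L\big)\ge2/L-\kappa.
\]
Since $\|q\|\ge\min_{a\in K}\|a\|>0$, this proves~\eqref{eq:spreadout}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Let $\varphi$ be the standard normal density. All the mixture densities are bounded by the integrable function $\sup_j\varphi(\cdot-x_j)$. By Lemma~\ref{lem:slab}, (C1) therefore holds with an $L$ that does not depend on $d$ or $\beta$. As in the proof of Theorem~\ref{th:gross}, it does not depend on $G$ if $\eps<\min(\gamma,1-\gamma)$. Condition (C2) is clear. The $j$-th coordinate of $\dot Q_\beta g$ is
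\[
\frac{1-\eps}\gamma\big((g*\varphi)(x_j)-(g*\varphi)(x_0)\big).
\]
The functions $p\ind_{\{a\cdot T>t\}}$ with $\|p\|=1$, $a\in K$ and $|t|\le t^*$ form a compact subset of $L^1(B_R)$. Their closed convex hull is compact as well. For admissible $\phi$ and $q\ne\wt q$, it contains $\phi p/\|p\|$ and $(q^+-\wt q^{\,+})/\|q-\wt q\|$, because
\[
q^+-\wt q^{\,+}=(q-\wt q)\int_0^1\ind_{\{yq+(1-y)\wt q>0\}}\,dy.
\]
By~\eqref{eq:mono} for Lebesgue measure, these functions have $L^1$-norm at least $c$. They thus lie in a compact set $\mathcal G\subset L^1(B_R)\setminus\{0\}$ that depends only on $k$ and $L$.

For $g\in\mathcal G$, the function $g*\varphi$ is analytic, nonzero, and vanishes at infinity. So it is not constant on any ball, and $(g*\varphi)(x_j)\ne(g*\varphi)(x_0)$ for some $j$. By compactness there is a $d_0$ such that $\max_{j\le d_0}|(g*\varphi)(x_j)-(g*\varphi)(x_0)|$ is bounded away from zero on $\mathcal G$. This is (C3) for every $d\ge d_0$.
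\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Choose $r>0$ with $\gamma-\eps<(1-\eps)N(0,I)(B_r)<\gamma$, and let $G$ be uniform on $\partial B_r$. Suppose that the natural parameter $a$ of some $(0,\sigma^2I)$ maximizes $V_Q$. The cut of mass one with direction $a$ takes a value $\lambda\in(0,1)$ on $\partial B_r$. Replace this value by $\lambda+\eta x_1$ with a small $\eta>0$. The new trimming function also attains the maximum in~\eqref{eq:V}, but it has a nonzero mean. This contradicts Lemma~\ref{lem:apriori}(i). A unique functional would have the form $(0,\sigma^2I)$ by orthogonal invariance, so the functional is not unique. The inequalities defining $r$ persist under small changes of $\eps$ and $\gamma$.

(ii) For $k=1$, the argument above shows that every MCD functional at $\beta=(0,1,\eps,\gamma)$ has a nonzero location. By continuity of $V_\beta(a)$ and compactness of $K$, the locations are at least $c$ in absolute value on a compact neighborhood $\Omega_0$ of this point. Replacing $\xi$ by $-\xi$ reflects $Q_\beta$ and its MCD functionals, and changes $Q_\beta$ by at most $C|\xi|$ in total variation. Hence $\bias(\beta,\delta)\ge c$ on the part of $\Omega_0$ where $|\xi|\le\delta/C$. For small $\delta$ this part has measure at least $c\delta$.

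(iii) Let $\nu$ put masses $0.2$, $0.6$, $0.2$ at $-1$, $0$, $1$, and take $(\alpha,\gamma)$ near $(0,2/3)$. Then $Q\{0\}$ is close to $0.9$ and $Q\{\pm1\}$ is close to $0.3$, so~\eqref{eq:hyp} holds. Suppose that $\phi Q$ has masses $m_\pm$ at $\pm1$. Then $m=m_++m_-$ lies in $[1-Q\{0\},0.7]$, and the variance is $m-(m_+-m_-)^2\ge m(1-m)$. It is minimal exactly when $m=1-Q\{0\}$ and one of $m_\pm$ is zero. Both choices are feasible.
\end{proof}

\end{document}
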